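# A Tight Conditional Lower Bound for Finding Optimal Value Sets with Three or More Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision tree learners and subgroup discovery systems repeatedly look for the best subset of the $d$ values of a nominal attribute. For $N$ examples and two classes this takes $O(N+d)$ time. For a fixed number $c\ge3$ of classes, enumerating a convex hull takes $O(N+d^{c-1})$ time. We prove that, under the randomized Strong Exponential Time Hypothesis, the exponent $c-1$ is optimal for every fixed $c\ge3$. This holds for information gain, Gini gain and $\chi^2$. In terms of $N$ alone, the same hypothesis excludes every exponent below $4/3$ for three classes, and below $c-2\sqrt c$ in general; these two bounds are not known to be tight. The method extends to numeric targets. Under the same hypothesis, the best value set for the t-statistic cannot be found in $O(N^{2-\varepsilon})$ time, and exact 2-means clustering of $N$ points in a fixed dimension $m\ge2$ cannot be done in $O(N^{m-\varepsilon})$ time. The last bound matches the known exponent, even in the plane.

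**Keywords:** Value sets, decision trees, subgroup discovery, nominal data, coverage space, zonotopes, 2-means, conditional lower bounds

## 1. Introduction

Trees and rules are assembled from tests on single attributes. For a nominal attribute $A$, the most general binary test is $A\in V$, where $V$ is a set of values. A learner has to choose $V$ at every node or refinement, so the cost of this choice matters.

As an example, suppose that $A$ is the postal code of a customer, and that the target records whether a contract was renewed or cancelled. Breiman et al. [1984] showed that it suffices to sort the codes by renewal rate and try every prefix. Mampaey et al. [2013] reduced the cost to $O(N+d)$, for $N$ examples and $d$ values, by exploiting the fact that class counts are integers. Now add a third outcome, say *downgraded*. There is no longer a single rate to sort by, and the known exact method examines about $d^2$ sets. With $c$ classes it examines about $d^{c-1}$.

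It is natural to ask whether a shortcut has been overlooked. The number of candidates does not settle this. Information gain and Gini gain are specific smooth functions, and an algorithm might use their form, together with the integrality of the counts, to skip most candidates.

In this article we show that no polynomial saving is possible, unless the randomized Strong Exponential Time Hypothesis (SETH) fails. Under this hypothesis we prove the following, for every $\varepsilon>0$.

- For every fixed $c\ge3$, no algorithm finds an optimal value set for information gain, Gini gain or $\chi^2$ in $O(N+d^{c-1-\varepsilon})$ time.
- For the same measures, no algorithm runs in $O(N^{4/3-\varepsilon})$ time for three classes, or in $O(N^{c-2\sqrt c-\varepsilon})$ time for $c$ classes. The known upper bound is $O(N^{c-2+2/(c+1)})$, so here a gap remains.
- For a numeric target, no algorithm finds the value set with the largest t-statistic in $O(N^{2-\varepsilon})$ time.
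- For every fixed $m\ge2$, no algorithm solves 2-means exactly for $N$ points in $\mathbb R^m$ in $O(N^{m-\varepsilon})$ time.

The idea is to write a small patch of a level surface of the quality measure, to very high accuracy, as a Minkowski sum of curves. We inscribe a polygon in each curve and turn its edges into attribute values. The sum of the polygons touches the surface only where all of them have a matching vertex. By leaving out vertices periodically, we make each polygon test one clause of a formula.

Section 2 reviews related work and Section 3 fixes notation. Section 4 contains the geometric construction. Sections 5 and 6 apply it to nominal and numeric targets, and Section 7 concludes.

## 2. Related Work

**Value sets.** Burshtein et al. [1992] and Coppersmith et al. [1999] showed that an optimal partition separates the class distributions of the values by a hyperplane. This gives polynomial algorithms for fixed $c$. Chou [1991] proposed a local search, and Laber et al. [2018] gave approximation algorithms.

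Our starting point is the work of Mampaey et al. [2013]. Their algorithm builds the convex hull of all value sets in any dimension, and they prove that it takes linear time for two classes. They also show, using Farey sets, that a convex lattice chain covering $N$ examples has $O(N^{2/3})$ edges. We use this phenomenon in the opposite direction: nearly that many edges can be placed almost at will. We know of no earlier lower bound with an explicit exponent for information gain or Gini gain and a given number of classes.

**Clustering and zonotopes.** The 2-means problem is NP-hard in unbounded dimension [Aloise et al., 2009] and polynomial in fixed dimension [Inaba et al., 1994]. Enumerating the vertices of a zonotope is a standard approach to such problems [Onn and Rothblum, 2004]. Froese et al. [2025] proved that zonotope containment is W[1]-hard in the dimension. Like us, they express constraints by piecewise linear functions of linear forms. Hardness of that kind shows that an exponent must grow, but does not determine it in any given dimension.

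**Conditional lower bounds.** SETH goes back to Impagliazzo and Paturi [2001]. Quadratic lower bounds in the plane are usually derived from 3SUM [Gajentaan and Overmars, 1995]. Encoding truth assignments by residues modulo primes is due to Stockmeyer and Meyer [1973]. Chen [2018] used Chinese remaindering to obtain geometric lower bounds from SETH in slowly growing dimension. We also use the classical fact that a polynomial is a sum of polynomials in linear forms [Pinkus, 2015].

## 3. Preliminaries and Notation

We write $|x|$ for the $\ell_1$ norm, $e_i$ for the unit vectors, and $\mathbf 1$ for the all-ones vector. A dataset has $N$ examples and a nominal attribute with $d$ values, all of which occur. For a target with $c$ classes, the *stamp point* of a value set is its vector $x\in\mathbb N^c$ of class counts. It is the sum of the stamp points of its values. The stamp point of the whole dataset is $T$.

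**Definition 1.** An *impurity* is a continuous, concave, symmetric function $h$ on the probability simplex. Put $\psi(x)=-|x|\,h(x/|x|)$ and $\psi(0)=0$. The *score* of a value set with stamp point $x$ is
$$\psi(x)+\psi(T-x).$$
The impurity is *regular* if, near the uniform distribution, it is $C^\infty$, its Hessian on the simplex is negative definite, and it and each of its derivatives can be evaluated at rational points in time polynomial in the input length and the number of bits requested.

The function $\psi$ is convex and homogeneous of degree one. The gain of a value set is its score minus $\psi(T)$, divided by $N$, so gain and score have the same maximizers. Entropy and the Gini index are regular.

**Definition 2.** *SETH* is the hypothesis that for every $\varepsilon>0$ there is a $k$ such that no randomized bounded-error algorithm decides the satisfiability of $k$-CNF formulas with $\nu$ variables in $O(2^{(1-\varepsilon)\nu})$ time.

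Our lower bounds apply to randomized algorithms on a word RAM. The upper bounds count arithmetic operations and evaluations of the measure at unit cost.

## 4. Zonotopes in Coverage Space

The convex hull of the stamp points of all value sets is a *zonotope*, that is, a Minkowski sum of $d$ segments. This gives the following known bounds.

**Property 1.** In a coverage space of fixed dimension $c\ge3$, a value set maximizing a convex measure can be found in $O(N+d^{c-1})$ time. For a target with $c$ classes, it can also be found in $O(N^{c(c-1)/(c+1)})$ time.

*Proof.* Merge values with proportional stamp points, which leaves the zonotope unchanged. The maximum is attained at a vertex. The vertices correspond to the cells of a central arrangement of at most $d$ hyperplanes, which can be built in $O(d^{c-1})$ time [Edelsbrunner et al., 1986]. Adjacent cells differ in one value, so one traversal evaluates all vertices. For class counts, only $O(N^{c/(c+1)})$ values remain after merging [Mampaey et al., 2013, Property 3]. □

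In the rest of this section we construct zonotopes that nearly reach a given curved surface precisely when a formula is satisfiable. Points are written $(X,W,Y)\in\mathbb R^m\times\mathbb R^r\times\mathbb R$, and the surface is $Y=-F(X,W)$. The coordinates $X$ carry the truth assignment. The coordinates $W$ only serve to keep integers small, and the bounds in terms of $d$ need only the case $r=0$.

**Definition 3.** A *local model* of type $(m,r)$, with $m\ge2$ and $r\ge0$, consists of the following.

1. A $C^\infty$ function $F$ near the origin of $\mathbb R^m\times\mathbb R^r$, with $F(0)=0$ and $\nabla F(0)=0$. Its Hessian at $0$ is positive definite and block diagonal, with blocks $\Gamma$ and $\Gamma'$. Each Taylor coefficient is computable in time polynomial in the number of bits requested.
2. An open convex cone $C\subseteq\mathbb R^m\setminus\{0\}$ that contains $e_1,\dots,e_m$, and contains a basis that is orthonormal with respect to $\Gamma$.

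The cone will describe the directions that can be realized by data.

Fix a local model, a clause width $k$, and a rational $\varepsilon\in\,]0,1/10]$. Asymptotic notation refers to the number $\nu$ of variables, which we assume to be large, and "poly" stands for $\nu^{O(1)}$. Constants may depend on everything just fixed. The exception is $O(\varepsilon)$ in an exponent, where the constant depends only on $m+r$.

### 4.1. From Clauses to Linear Forms

An *entry* is a pair $(\ell,S)$ with $\ell\in C\cap\mathbb Z^m$ and $S\subseteq\mathbb Z$. A *solution* of a list of entries is an $x\in\mathbb Z^m$ such that $\ell\cdot x\in S$ for every entry.

**Lemma 1.** From a $k$-CNF formula one can compute, in polynomial time, an integer $B$ with $2^{\nu/m}\le B\le2^{\nu/m+o(\nu)}$ and a list of poly entries. Each has $\ell\in\mathbb N^m$ and $|\ell|\le\text{poly}$, and $S$ is periodic with period at most poly. If the formula is satisfiable, the list has a solution in $[0,B[^m$. Otherwise it has no solution.

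*Proof.* We may assume that the clauses are distinct and nonempty. Let $b=\lceil2\log_2\nu\rceil$. Divide the variables into $\lceil\nu/b\rceil$ blocks of size at most $b$, and give each block its own prime between $2^b$ and $2^{b+1}$. Distribute the blocks evenly over the $m$ coordinates, and put $B=2^{(b+1)\lceil\nu/(bm)\rceil}$.

Every $x\in\mathbb Z^m$ defines an assignment: a block with prime $\pi$ on coordinate $i$ reads the last binary digits of $x_i\bmod\pi$. By the Chinese remainder theorem, every assignment arises from some $x\in[0,B[^m$.

Suppose that a clause meets the blocks with primes $\pi_1,\dots,\pi_j$, on coordinates $i_1,\dots,i_j$, where $j\le k$. Put
$$\Pi=\pi_1\cdots\pi_j,\qquad \ell=\sum_s(\Pi/\pi_s)\,e_{i_s}.$$
Modulo $\pi_s$ we have $\ell\cdot x\equiv(\Pi/\pi_s)x_{i_s}$, and the factor $\Pi/\pi_s$ is invertible. Hence $\ell\cdot x\bmod\Pi$ determines whether the clause is satisfied. Let $S$ be the union of the satisfying residue classes. □

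We also allow the list to be *shifted* by an integer vector $x^1\in[0,B[^m$, which replaces each $S$ by $S+\ell\cdot x^1$. A satisfiable formula then has a solution in $[0,2B[^m$.

Choose a prime $M\in[B^{1+\varepsilon},2B^{1+\varepsilon}]$ and put
$$\delta=B/M,\qquad\kappa=\delta^{1/3}.$$
Both numbers are exponentially small in $\nu$. The construction has three further parameters: a vector $\theta\in[0,\delta]^r$ with $M\theta$ integral, an integer tolerance $w\in[1,M]$, and an integer scale $R$ with $wM/\delta\le R=O(wM/\delta)$. Errors are measured in the unit $\Delta=R/M^2$. Note that
$$w/M\le\delta\Delta\qquad\text{and}\qquad RM^{-3}\le\delta\Delta.\tag{1}$$

### 4.2. A Surface as a Sum of Curves

Let $G$ be the Legendre transform of $F$ near the origin. It is smooth and strongly convex there, and its Hessian at $0$ has blocks $\Gamma^{-1}$ and $\Gamma'^{-1}$. For small $z$,
$$F(z)=\max_\omega\,\bigl(z\cdot\omega-G(\omega)\bigr),\tag{2}$$
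where $\omega$ ranges over a fixed neighborhood of $0$. The maximum is attained at $\omega=\nabla F(z)=O(|z|)$.

Below, a subscript $\ell$ refers to an entry, and sums run over all entries.

**Lemma 2.** The list can be extended by $O(1)$ entries $(\ell,\mathbb Z)$, including all $(e_i,\mathbb Z)$, so that the following holds. There are weights $\lambda_\ell\ge1/\text{poly}$ with $\sum\lambda_\ell|\ell|^2=O(1)$, and polynomials $P_\ell:\mathbb R\to\mathbb R$ and $Q_\ell:\mathbb R\to\mathbb R^r$, such that:

(a) For $u=O(\delta)$,
$$\sum P_\ell(\ell\cdot u)=G(u,\theta)+O(M^{-3}),\qquad \sum Q_\ell(\ell\cdot u)=\nabla_\theta G(u,\theta)+O(M^{-3}).$$

(b) For $|t|\le\sqrt\delta$, we have $P_\ell''(t)\ge\lambda_\ell$ and $|Q_\ell'(t)|\le\kappa\lambda_\ell$.

(c) For $|t|\le2\delta|\ell|$, each of $P_\ell(t)$, $P_\ell'(t)$ and $Q_\ell(t)$ is $O(\lambda_\ell|\ell|\delta)$.

The coefficients can be computed to poly bits in polynomial time.

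*Proof.* Let $K=\lceil4/\varepsilon\rceil$, so that $\delta^K\le M^{-3}$, and let $\mathcal L=\{0,\dots,K\}^m\setminus\{0\}\subset C$.

For $1\le j\le K$, the powers $(\ell\cdot u)^j$ with $\ell\in\mathcal L$ span the homogeneous polynomials of degree $j$. Indeed, a linear functional that annihilates them defines a homogeneous polynomial of degree $j$ in $\ell$ that vanishes on $\{0,\dots,K\}^m$. That polynomial is zero, and so the functional is zero. Consequently, every polynomial $f$ of degree at most $K$ has a decomposition
$$f(u)=\sum_{\ell\in\mathcal L}f_\ell(\ell\cdot u).$$
We fix one in which the coefficient of $t^j$ in $f_\ell(t)$ is a rational linear function of the degree-$j$ coefficients of $f$.

Next we choose the weights. By Definition 3,
$$\tfrac12u^{\mathsf T}\Gamma^{-1}u=\sum_{i=1}^m(b_i\cdot u)^2$$
for linearly independent $b_i\in C$. Subtract $\tau\sum_{\ell\in\mathcal L}(\ell\cdot u)^2$, for a small rational $\tau>0$. By continuity of the matrix square root, the result is again a sum of $m$ squares, with vectors close to the $b_i$ and hence in $C$.

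Replace these $m$ vectors by nearby rational ones. Each square then has the form $\lambda_\ell(\ell\cdot u)^2$, with $\ell\in C\cap\mathbb Z^m$ and rational $\lambda_\ell>0$. Make the approximation so close that the decomposition of the error has coefficients at most $\tau/4$ in absolute value. The new entries are these $m$ vectors $\ell$, together with all $\ell\in\mathcal L$, which get weight $\tau$. None of this depends on the formula. Give the clause entries a common weight such that their contribution to $\sum\lambda_\ell|\ell|^2$ is $1/\nu$.

Let $G_K$ be the Taylor polynomial of $G$ of degree $K$. Its coefficients are rational functions of those of $F$. Put
$$f(u)=G_K(u,\theta)-\sum\lambda_\ell(\ell\cdot u)^2,\qquad P_\ell(t)=\lambda_\ell t^2+f_\ell(t),$$
and obtain the $Q_\ell$ by decomposing each coordinate of $\nabla_\theta G_K(u,\theta)$. For entries that do not come from $\mathcal L$, we set $f_\ell=0$ and $Q_\ell=0$.

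Part (a) is Taylor's theorem. Parts (b) and (c) are immediate for entries that do not come from $\mathcal L$. For the others, all coefficients are $O(1)$. The constant and linear coefficients of $f_\ell$ are $O(\delta)$, and its quadratic coefficient is at most $\tau/4+o(1)$ in absolute value. The constant and linear coefficients of $Q_\ell$ are $O(\delta)$ too, because the Hessian of $G$ is block diagonal. These estimates give (c). They also give $P_\ell''\ge3\tau/2-o(1)$ and $Q_\ell'=O(\sqrt\delta)$ for $|t|\le\sqrt\delta$, which proves (b). □

The new entries do not change the solutions. Since $\delta\le\kappa\lambda_\ell$, every entry satisfies
$$w\le\kappa\lambda_\ell R/M.\tag{3}$$

### 4.3. Inscribed Polygons

**Definition 4.** Let $(\ell,S)$ be an entry, let $j\in S$ with $|j|\le2B|\ell|$, and put $t=j/M$. A *marker* for $j$ is a point $(a\ell,W,Y)$ such that
$$|a-RP_\ell'(t)|\le w,\qquad\|W-RQ_\ell(t)\|_\infty\le w,\qquad|at+W\cdot\theta+Y-RP_\ell(t)|\le w/M.$$

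Suppose that we have chosen at most one marker for each $j$, and at least one for each entry. Order the markers of each entry by $j$, and call the differences of consecutive markers *steps*. Let $z_*$ be the sum of the first markers of all entries. Let $Z$ be the set of points obtained by adding a subset of the steps to $z_*$. In particular, $Z$ contains every sum of one marker per entry.

**Lemma 3.** There are at most $B\cdot\text{poly}$ steps. Each step of an entry $(\ell,S)$ equals $a'(\ell,o(1),o(1))$ with $a'\to\infty$, uniformly over all steps. The total length of the steps is $O(\delta R)$, and so is $|z_*|$.

*Proof.* The count is clear. We drop the subscript $\ell$. All markers have $|t|\le2\delta|\ell|\le\sqrt\delta$. For consecutive markers at $t<t'$, put $\rho=R(P'(t')-P'(t))$. By Lemma 2(b) and (3),
$$\rho\ge R\lambda(t'-t)\ge w/\kappa.$$
Hence $a$ increases by $\rho(1+O(\kappa))$, and $W$ changes by $O(\kappa\rho)$. Furthermore,
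$$Y=R\bigl(P(t)-tP'(t)-Q(t)\cdot\theta\bigr)+O(w).$$
The derivative of $P-tP'$ is $-tP''$, so $Y$ also changes by $O(\kappa\rho)$.

By Lemma 2(c), the first marker and the steps of one entry have total length $O(R\lambda|\ell|^2\delta+w|\ell|)$. Summing over the entries gives $O(\delta R)$. □

A value set may select any subset of the steps, and not just a prefix. The next lemma shows that this gains very little.

**Lemma 4.** Fix an entry $(\ell,S)$, a number $s$ with $|s|\le\sqrt\delta$, and $v\in\mathbb R^r$. Let $(a\ell,W,Y)$ be the first marker of the entry plus any subset of its steps. Then $y=as+W\cdot(\theta+v)+Y$ satisfies
$$y\le R\Bigl(P_\ell(s)+Q_\ell(s)\cdot v-\frac{\lambda_\ell}4\operatorname{dist}(s,S/M)^2+75\lambda_\ell\kappa^2|v|^2\Bigr)+O(\delta^{2/3}\Delta).$$

*Proof.* First consider a single marker at $t$, and let $\alpha=|s-t|$. By Definition 4, its value of $y$ differs from
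$$R\bigl(P(t)+P'(t)(s-t)+Q(t)\cdot v\bigr)\tag{4}$$
by at most $w(1/M+\alpha+|v|)$. The function $t\mapsto P(t)+P'(t)(s-t)$ equals $P(s)$ at $t=s$, and has derivative $P''(t)(s-t)$. Therefore
$$y\le R\bigl(P(s)+Q(s)\cdot v-\lambda\alpha^2/2+\kappa\lambda\alpha|v|\bigr)+w(1/M+\alpha+|v|).$$
We now apply
$$\kappa\alpha|v|\le\frac{\alpha^2}8+2\kappa^2|v|^2,\qquad w\alpha\le\frac{R\lambda\alpha^2}8+\frac{2w^2}{R\lambda},\qquad w|v|\le R\lambda\kappa^2|v|^2+\frac{w^2}{4R\lambda\kappa^2}.$$
By (3) and (1), $w^2/(R\lambda\kappa^2)\le w/(\kappa M)\le\delta^{2/3}\Delta$. Since $\alpha\ge\operatorname{dist}(s,S/M)$, the claim holds for markers, with $3$ in place of $75$.

Now consider any subset of steps. If a step straddles $s$, start from its right end when it is selected, and from its left end otherwise. If no step straddles $s$, start from the marker nearest to $s$. We reach the given point by adding the selected steps to the right of $s$ and subtracting the omitted steps to the left of $s$.

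Each such operation adds the difference of two markers on the same side of $s$, leading from distance $\alpha$ to distance $\beta\ge\alpha+1/M$. By (4), it changes $y$ by at most
$$-R\lambda\frac{\beta^2-\alpha^2}2+R\kappa\lambda(\beta-\alpha)|v|+2w(2\beta+|v|)\ \le\ R\lambda(\beta-\alpha)\Bigl(3\kappa|v|-\frac\beta4\Bigr).$$
Here we used $w\le\kappa\lambda R(\beta-\alpha)$ and $\kappa\le1/16$. The right side is positive only if $\beta<12\kappa|v|$. On each side of $s$ the intervals $[\alpha,\beta]$ do not overlap, so all operations together add at most $72R\lambda\kappa^2|v|^2$. □

Define the *excess* of a point as its height above the surface, scaled by $R$:
$$E(X,W,Y)=Y+R\,F(X/R,W/R).$$

**Property 2.**

(i) If the formula is unsatisfiable, then $E\le-\Delta/\text{poly}$ on all of $Z$.

(ii) If $x\in[0,2B[^m$ is a solution, and every entry has a marker for $j=\ell\cdot x$, then $E\ge-\delta\Delta\cdot\text{poly}$ at some point of $Z$.

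*Proof.* (i) Let $(X,W,Y)\in Z$. By Lemma 3 and (2), there are $u,v=O(\delta)$ such that
$$E=X\cdot u+W\cdot(\theta+v)+Y-R\,G(u,\theta+v).$$
Apply Lemma 4 to each entry with $s=\ell\cdot u$, sum the bounds, and use Lemma 2(a) and (1). Strong convexity gives
$$G(u,\theta+v)\ge G(u,\theta)+\nabla_\theta G(u,\theta)\cdot v+c_0|v|^2$$
for a constant $c_0>0$. Since $75\kappa^2\sum\lambda_\ell=o(1)$, the terms in $|v|^2$ are absorbed. We obtain
$$E\le-\frac\Delta4\sum\lambda_\ell\operatorname{dist}(\ell\cdot Mu,S)^2+\delta^{2/3}\Delta\cdot\text{poly}.$$

Round $Mu$ coordinatewise to a nearest integer point $x$. Some entry has $\ell\cdot x\notin S$. Then either $\operatorname{dist}(\ell\cdot Mu,S)\ge1/2$, or some coordinate of $Mu$ is at distance at least $1/(2|\ell|)$ from $\mathbb Z$. In the second case the entry $(e_i,\mathbb Z)$ contributes. Either way, the sum is at least $1/\text{poly}$, which dominates the error term.

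(ii) Take the sum of the given markers, and use $\omega=(u,\theta)$ in (2), with $u=x/M$. This gives
$$E\ge\sum\bigl(RP_\ell(\ell\cdot u)-w/M\bigr)-R\,G(u,\theta)\ge-\delta\Delta\cdot\text{poly}.\qquad\square$$

The threshold $-\sqrt\delta\,\Delta$ thus separates the two cases, even if $E$ is multiplied by a factor between two positive constants.

## 5. Nominal Targets

Fix a regular impurity on $c\ge3$ classes. Fix $r$ with $0\le r\le c-3$, and put $m=c-1-r$. To turn steps into attribute values, we must make their class counts positive and integral.

### 5.1. Positive Counts

Let $g=e_1-e_2$. For a small rational constant $\eta>0$, put
$$p^\pm=\mathbf 1\pm\eta g,\qquad\Phi(\xi)=\psi(p^++\xi)+\psi(p^--\xi).$$
Since $\psi$ is strictly convex between $p^-$ and $p^+$, we have $\Phi(0)>\psi(2\cdot\mathbf 1)$.

**Lemma 5.** For sufficiently small $\eta$, there are a local model $(F,C)$ of type $(m,r)$, an invertible $c\times c$ integer matrix $J$, and a constant $\gamma>0$, with two properties. For $X\in C$, all coordinates of $J(X,0,0)$ are positive. For $z=O(\delta R)$,
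$$R\,\Phi(Jz/R)=R\,\Phi(0)+(\gamma+o(1))\,E(z).\tag{5}$$

*Proof.* Exchanging the first two classes exchanges $p^+$ and $p^-$. Hence $\nabla\Phi(0)=\nabla\psi(p^+)-\nabla\psi(p^-)$ is a multiple of $g$. By strict convexity, $\gamma=\nabla\Phi(0)\cdot g$ is positive.

Let $H^\pm$ be the Hessian of $\psi$ at $p^\pm$. Homogeneity gives $H^\pm p^\pm=0$. By regularity, $H^\pm$ is positive definite on vectors with coordinate sum zero, uniformly for small $\eta$. Its kernel is therefore spanned by $p^\pm$, and the Hessian $H=H^++H^-$ of $\Phi$ at $0$ is positive definite.

Consider the $m$-dimensional space
$$U=\{\xi:\ \xi_1=\xi_2,\ \ \xi_{c-r}=\dots=\xi_c\}.$$
It contains $\mathbf 1$, so it has a basis $a_1,\dots,a_m$ of positive integer vectors. Define
$$J(X,W,Y)=\sum_{i=1}^mX_ia_i+\sum_{i=1}^rW_i(e_{c-i}-e_c)+Yg.$$
Let $C$ be the set of $X$ for which $J(X,0,0)$ is positive.

The implicit function theorem defines $F$ by $\Phi(J(X,W,-F(X,W)))=\Phi(0)$. The first $c-1$ columns of $J$ are orthogonal to $g$. Hence $\nabla F(0)=0$, and the Hessian of $F$ is the form $H/\gamma$ on these columns. Exchanging classes $c-i$ and $c$ preserves $H$, fixes $U$ pointwise, and negates $e_{c-i}-e_c$. So this Hessian is block diagonal. The Taylor coefficients are computable by regularity, and (5) is the mean value theorem in $Y$.

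It remains to find an $H$-orthonormal basis of $U$ consisting of positive vectors. In this paragraph, asymptotics refer to $\eta\to0$. From $H^\pm p^\pm=0$ we get
$$H\mathbf 1=\eta(H^--H^+)g=O(\eta^2),\qquad\mathbf 1^{\mathsf T}H\mathbf 1=\eta^2g^{\mathsf T}Hg=\Theta(\eta^2).$$
Suppose that $f=\xi+\beta\mathbf 1$ is $H$-orthogonal to $\mathbf 1$, where $\xi$ has coordinate sum zero. Then $\beta=O(|\xi|)$, and
$$f^{\mathsf T}Hf=\xi^{\mathsf T}H\xi-\beta^2\,\mathbf 1^{\mathsf T}H\mathbf 1=\Omega(|\xi|^2).$$
So if $f$ has $H$-norm at most one, then $f=O(1)$. Now choose an $H$-orthonormal basis of $U$ in which every vector has component $1/\sqrt m$ in the direction of $\mathbf 1$. Each basis vector equals $\Theta(1/\eta)\mathbf 1+O(1)$, which is positive for small $\eta$. □

### 5.2. Integral Counts

A marker must have the correct height to within $w/M$, which is far less than one. We achieve this by also using the freedom in $a$ and $W$. Take
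$$w=\lceil M^{1/(r+2)}/\delta\rceil.$$
Call $\mathbf j\in\mathbb Z^{r+1}$ *good* if every point of $\mathbb R^{r+2}$ lies within Euclidean distance $w/2$ of the lattice
$$\Lambda=\{(z,\ z\cdot\mathbf j+MY):\ z\in\mathbb Z^{r+1},\ Y\in\mathbb Z\}.$$
This depends only on $\mathbf j\bmod M$. If $(j,M\theta)$ is good, then approximating $(RP_\ell'(t),RQ_\ell(t),MRP_\ell(t))$ by a lattice point gives an integer marker for $j$, with $z=(a,W)$ and half the tolerance to spare.

**Lemma 6.** All but $O(\delta B^{r+1})$ residue classes $\mathbf j\bmod M$ are good.

*Proof.* For a lattice in $\mathbb R^q$, the covering radius times the length of a shortest nonzero dual vector is at most $q/2$ [Banaszczyk, 1993]. Here $q=r+2$, and the dual lattice consists of the vectors $(n-b\mathbf j/M,\ b/M)$ with $n\in\mathbb Z^{r+1}$ and $b\in\mathbb Z$.

If $\mathbf j$ is not good, some nonzero dual vector is shorter than $q/w<1$. Then $0<|b|<qM/w<M$, and every coordinate of $b\mathbf j$ lies within $qM/w$ of a multiple of $M$. Since $M$ is prime, each of the $O(M/w)$ choices of $b$ accounts for $O((M/w)^{r+1})$ classes. Finally, $(M/w)^{r+2}\le\delta^{r+2}M^{r+1}=\delta B^{r+1}$. □

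### 5.3. The Reduction

Put
$$\beta_c=\max_{0\le r\le c-3}\ (c-1-r)\,\frac{r+2}{r+3}.$$
Then $\beta_3=4/3$ and $\beta_4=2$. Taking $r+3=\lceil\sqrt{c+2}\rceil$ shows that $\beta_c\ge c+2-2\sqrt{c+2}\ge c-2\sqrt c$.

**Theorem 1.** Assume SETH. Fix $c\ge3$, a regular impurity, and $\varepsilon_0>0$. No algorithm finds a value set of maximum gain on all datasets with $c$ classes in time

(a) $O(N+d^{\,c-1-\varepsilon_0})$, or

(b) $O(N^{\beta_c-\varepsilon_0})$.

The same holds for the $\chi^2$ statistic.

*Proof.* Use the model of Lemma 5, and let $R$ be a multiple of the denominator of $\eta$. Given a $k$-CNF formula, proceed as follows.

1. Choose the shift $x^1\in[0,B[^m$ and the vector $M\theta\in[0,B[^r$ uniformly among integer vectors. Construct the entries and polynomials of Lemmas 1 and 2.
2. For each entry and each $j$ as in Definition 4, search for an integer marker by trying all $O(w^{r+1})$ pairs $(a,W)$ and rounding $Y$. Keep one if it is found. The spare tolerance absorbs numerical errors, so the search succeeds whenever $(j,M\theta)$ is good. Reject if some entry has no marker.
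3. For each step $z$, create an attribute value with class counts $Jz$. Add two *anchor* values. The first has counts $Rp^++Jz_*$, and the second brings the total to $T=2R\mathbf 1$.
4. Find an optimal value set. Accept if it contains exactly one anchor and its score, computed to within $\delta\Delta$, exceeds $R\Phi(0)-\sqrt\delta\,\Delta$.

*The dataset is valid.* All counts are integers. By Lemma 3, a step has counts $a'(J(\ell,0,0)+o(1))$. These are positive, because $J(\ell,0,0)$ is a positive integer vector. The anchors have counts $Rp^\pm+O(\delta R)$, which are positive too.

*Correctness.* A set containing both anchors, or neither, has score $R(\psi(2\cdot\mathbf 1)+o(1))$. This is below the threshold by $\Omega(R)$. Up to complementation, every other set has stamp point $Rp^++Jz$ with $z\in Z$, and every $z\in Z$ occurs. Its score is given by (5). By Property 2(i), an unsatisfiable formula is always rejected.

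Suppose that the formula is satisfiable. Fix a solution $x^0\in[0,B[^m$ of the unshifted list, and let $x=x^0+x^1$. For a given entry, choose $i$ with $\ell_i\ne0$ and condition on the other coordinates of $x^1$. Since $|\ell_i|<M$, the vector $(\ell\cdot x,M\theta)$ is uniform on $B^{r+1}$ distinct classes modulo $M$. By Lemma 6 it is good with probability $1-O(\delta)$. With probability $1-o(1)$ this holds for all entries at once. Then Property 2(ii) applies, and we accept.

*Complexity analysis.* We have
$$d\le B\cdot\text{poly},\qquad N=2cR\le B^{(r+3)/(r+2)+O(\varepsilon)}.$$
Apart from the call in step 4, the reduction takes time
$$(N+Bw^{r+1})\cdot\text{poly}\le B^{2-1/(r+2)+O(\varepsilon)}.$$
For (a), take $r=0$, so that $m=c-1$. For (b), take an $r$ that attains $\beta_c$. In both cases $m\ge2$. If the supposed algorithm exists and $\varepsilon$ is small enough, the total time is $O(B^{m-\varepsilon_1})$, where $\varepsilon_1>0$ depends only on $c$ and $\varepsilon_0$. This is $2^{(1-\varepsilon_1/m+o(1))\nu}$ for every $k$, contradicting SETH.

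Finally, all classes in our datasets have the same size. In that case $\chi^2$ equals $cN$ times the Gini gain, so the two have the same optimal sets. □

Together with Property 1, part (a) determines the exponent of $d$ for every $c\ge3$, assuming SETH.

## 6. Numeric Targets

With numeric targets, only the number of examples has to be an integer. We take $r=0$, $w=1$ and $R=\lceil M/\delta\rceil$, and use no shift. Every $j$ has a marker: round $a$ to an integer, and then round $Y$ to a multiple of $1/M$. The datasets below have $N=O(R)=B^{1+O(\varepsilon)}$ examples, and are built in $N\cdot\text{poly}$ time. As in Theorem 1, it contradicts SETH to distinguish the two cases of Property 2 in $O(N^{m-\varepsilon_0})$ time.

### 6.1. Variance Reduction and 2-Means

The 2-means problem asks for a partition of a multiset of points into two parts that minimizes the sum of squared distances to the means of the parts. It is the value set problem for an $m$-dimensional target under variance reduction, with one example per value.

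**Theorem 2.** Assume SETH. For every fixed $m\ge2$ and $\varepsilon_0>0$, no algorithm solves 2-means for $N$ points in $\mathbb R^m$ in $O(N^{m-\varepsilon_0})$ time. This holds even for rational coordinates of $O(\log N)$ bits.

*Proof.* A part with $n$ points and sum $s$ has stamp point $(n,s)$. With $\psi(n,s)=\|s\|_2^2/n$, the task is to maximize $\psi(x)+\psi(T-x)$. Take $p^\pm=(1,\pm e_m)$ and define $\Phi$ as before. Writing $s=(s',Y)$, we find
$$\Phi(n,s',Y)=2\,\frac{\|s'\|_2^2+(1+Y)^2}{1-n^2}.$$
Near the origin, the level set $\Phi=2$ is $Y=-F$, where $F=1-\sqrt{1-n^2-\|s'\|_2^2}$.

Let $X$ be the coordinates of $(n,s')$ in an integer basis whose vectors all have $n=1$, and let $J$ be the change of coordinates. Let $C$ be the half-space $n>0$. An open half-space contains an orthonormal basis, so this is a local model. Equation (5) holds with $\gamma=4$.

Form the steps and the two anchors as before, with total $T=R(p^++p^-)$. Each has a stamp point $(n,s)$ with a positive integer $n$. Represent it by $n$ copies of the point $s/n$. This gives $2R$ points. They are bounded, because each $\ell$ lies either in $\mathbb N^m$ or in a fixed finite subset of $C$.

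By convexity, some optimal partition keeps every group of copies together. If it puts both anchors in one part, its score is $O(\delta R)$, far below $R\Phi(0)=2R$. Otherwise its score is given by (5). The optimal score therefore distinguishes the two cases of Property 2. □

The exponent is tight, since Property 1 in dimension $m+1$ gives $O(N^m)$ time.

### 6.2. The t-Statistic

The t-statistic of a subgroup is $\sqrt n(\mu-\mu_0)/\sigma$. Here $n$ is its size, $\mu$ and $\sigma>0$ are its target mean and standard deviation, and $\mu_0$ is the global mean.

**Theorem 3.** Assume SETH. For every $\varepsilon_0>0$, no algorithm finds a value set with maximum t-statistic in $O(N^{2-\varepsilon_0})$ time. This holds even for rational targets of $O(\log N)$ bits.

*Proof.* Use stamp points $(n,s_1,s_2)$, consisting of the size, the sum and the sum of squares. If $\mu_0=0$, the squared statistic is
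$$\Psi(n,s_1,s_2)=\frac{s_1^2}{s_2-s_1^2/n},$$
which is homogeneous of degree one. Let $p=(1,1,2)$ and $\Phi(\xi)=\Psi(p+\xi)$. Define $J$ by
$$(n,s_1)=X_1(5,2)+X_2(1,3),\qquad s_2=4s_1-n-Y.$$
The level set $\Phi=1$ is $Y=-F$, where $F=s_1^2+(s_1-n)^2/(1+n)$. The Hessian of $F$ at the origin is diagonal in $X$.

Let $C$ consist of the $X$ with $n>0$ and $4y-1-y^2>0$, where $y=s_1/n$. It contains $e_1$ and $e_2$, for which $y=2/5$ and $y=3$. So we have a local model of type $(2,0)$, and (5) holds with $\gamma=1$.

Create one value for each step, and one anchor with stamp point $Rp+Jz_*$. A step has $n\ge2$, mean $y$, and variance $4y-1-y^2+o(1)$. Each $\ell$ lies in $\mathbb N^2$ or in a fixed finite subset of $C$. Hence all means are positive and bounded, and all variances are bounded below by a positive constant.

Realize each stamp point by $n-2$ targets at the mean and two targets placed symmetrically around it. Rounding their offsets to $O(\log N)$ bits preserves $n$ and $s_1$. It changes the sums of squares, and thus $E$, by at most $M^{-3}\le\delta\Delta$ in total. Finally, add one value with a single negative target that makes $\mu_0=0$.

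A set containing this last value has $s_1\le0$. A set containing neither it nor the anchor has $\Psi=O(\delta R)$, far below $R\Phi(0)=R$. The remaining sets have $s_1>0$ and correspond to the points of $Z$. The optimum therefore distinguishes the two cases of Property 2. □

## 7. Conclusions

Assuming SETH, the linear-time search for value sets does not extend beyond two classes. For every fixed $c\ge3$ and every regular impurity, enumerating the convex hull achieves the best possible exponent in the number of values. Under the same hypothesis, the construction determines the exponent of 2-means in every fixed dimension $m\ge2$, and shows that the t-statistic requires essentially quadratic time.

We have not determined the exact exponent in the number of examples for nominal targets. Under SETH it lies between $4/3$ and $3/2$ for three classes, and between $c-2\sqrt c$ and $c-2+2/(c+1)$ in general. Our bounds concern exact optimization in the worst case, and leave room for approximation and for faster algorithms on typical data.
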